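# Storing and learning spike patterns with a tempotron – exact capacity and an *algorithmic* barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tempotron is a model neuron that classifies a spike pattern by whether its potential ever crosses a threshold. Rubin, Monasson and Sompolinsky predicted that it stores about $\ln\ln K/(2\ln2)$ random patterns per synapse, where $K$ is the pattern duration. They compared this with learning simulations after adding a fitted constant. We determine the capacity up to an additive $o(1)$. For Poisson or Gaussian inputs and unrestricted weights, it is $\log_2\big(\tfrac{e\sqrt\pi}{2}\sqrt{\ln K}\,\ln\ln K\big)+o(1)$. We then show, for Gaussian inputs, that Lipschitz learning algorithms realize none of this growth. A single convex program stores a constant number of patterns per synapse. Above a larger constant, independent of $K$, the training accuracy of every Lipschitz algorithm is close to chance.

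**Index Terms: Tempotron; Storage capacity; Gaussian comparison; Second moment method; Lipschitz algorithms.**

## 1 Introduction

Suppose that a neuron with $N$ synapses is shown $P$ spike patterns of duration $K$. If synapse $i$ receives spikes at the times $\mathcal T_{\mu i}$ in pattern $\mu$, the potential is
$$U_\mu(t)=\sum_{i=1}^Nw_i\sum_{t'\in\mathcal T_{\mu i}}h(t-t'),\qquad h(t)=h_0\big(e^{-t/\tau_m}-e^{-t/\tau_s}\big)\mathbf 1_{t\ge0}.$$
We fix $\tau_m>\tau_s>0$ and choose units in which $\tau_m\tau_s=1$ and $\int h^2=1$. To *store* labels $y_\mu=\pm1$ is to solve
$$\text{find } w\in\mathbb R^N\quad\text{subject to}\quad \max_{0\le t\le K}U_\mu(t)>1\iff y_\mu=+1,\quad \mu\le P.\tag{1}$$
This is the *tempotron* of Gütig and Sompolinsky [7]. In machine learning terms, it is one linear filter followed by max pooling over time.

### 1.1 A first look at the tempotron's difficulty

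A pattern labelled $-1$ imposes a convex constraint. A pattern labelled $+1$ does not, because the neuron may choose when to fire. Prescribing all firing times makes (1) convex, but there are exponentially many ways to prescribe them. We ask how much storage this freedom provides, and how much of it a learning algorithm can use.

### 1.2 Random patterns

Let $P=\lfloor\alpha N\rfloor$, and let the labels be independent fair signs. We consider two input models.

- *Poisson inputs.* The $\mathcal T_{\mu i}$ are independent Poisson processes on $(-\infty,K]$. Their rate $\nu>0$ may depend on $K$, but not on $N$.
- *Gaussian inputs.* The inner sum in $U_\mu$ is replaced by $\int h(t-t')\,dB_{\mu i}(t')$, with independent white noises $dB_{\mu i}$.

The inputs are active before time $0$, so the potential is stationary, as it is in the analysis of [15]. We do not treat the onset transient of a neuron that starts from rest.

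Let $\alpha_-(K)$ be the supremum of the $\alpha$ for which (1) is solvable with probability tending to one as $N\to\infty$. Let $\alpha_+(K)$ be the infimum of the $\alpha$ for which this probability tends to zero.

### 1.3 Relevant prior work

⋆ *Capacity.* The classical perceptron has capacity $2$ [3, 5]. For the tempotron, Rubin, Monasson and Sompolinsky [15] predicted $\ln\ln K/(2\ln 2)$, using a heuristic count of solution clusters and a replica calculation. Their comparison with simulations adds a fitted constant of $2.58$, which exceeds the leading term at all realistic $K$. We know of no published proof of the prediction. A similar count was proposed for the parity machine [1]. For pooling over $K$ arbitrary instances, the VC dimension is $O(N\ln K)$ [16]. The recent variational formulas for non-convex spherical perceptrons [14, 23] concern one scalar field per pattern, whereas a pattern here produces a whole path.

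⋆ *Algorithms.* Simulations of the tempotron learning rule appear in [7, 15], and [15] reads them as support for a growing capacity. Existence and linear programming thresholds for the negative perceptron are compared in [12]. Lipschitz algorithms are studied for spin glasses in [8] and for projection pursuit in [9].

⋆ *Methods.* Our upper bound uses Gordon's theorem [6] in the exponentially tilted, or *lifted*, manner of Stojnic [20]. That method is applied in [21] to blocks of Gaussian rows that share one unknown vector. Other borrowed ideas are credited where they occur.

### 1.4 Our contributions

Set
$$\bar\alpha(K)=\log_2\Big(\frac{e\sqrt\pi}{2}\sqrt{\ln K}\,\ln\ln K\Big).$$

- In both input models, $\alpha_\pm(K)=\bar\alpha(K)+o(1)$ as $K\to\infty$ (Theorem 3). The formula involves neither the spike rate nor the ratio $\tau_m/\tau_s$.
- The lifted Gaussian comparison bound is therefore sharp down to the additive constant (Section 3). We match it with a second moment argument over small caps, combined with a count of linear programming vertices (Section 4).
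- For Gaussian inputs, one convex program stores $cN$ patterns, with $c>0$ independent of $K$ (Theorem 4).
- For Gaussian inputs, no Lipschitz algorithm fits more than a fraction $\frac12+\epsilon$ of the labels once $\alpha\ge\alpha_0(\epsilon)$, however large $K$ is (Theorem 5). The ratio between the capacity and the reach of these algorithms is thus unbounded.

## 2 Analysis of the maximal potential

### 2.1 Conventions and Gaussian tools

Throughout, $K$ is large and $N\to\infty$ first. The constants $c,C$ depend only on $h$, while $C_K$ may depend on anything but $N$. We write $o(1)$ for limits in $K$ and $o_N(1)$ for limits in $N$. "Whp" means with probability $1-o_N(1)$.

Let $x_{\mu i}(t)$ be the Gaussian input, or the centered Poisson input divided by $\sqrt\nu$. Both have covariance $R(t)=\int h(s)h(s+t)\,ds>0$, with $R(0)=1$. Put
$$X_\mu v=\sum_iv_ix_{\mu i},\qquad Xv=(X_\mu v)_{\mu\le P},\qquad M_\mu(v)=\max_{[0,K]}X_\mu v.$$
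The letter $G$ denotes a fresh Gaussian process with covariance $R$, or an array of $P$ independent copies. For one copy we write $M=\max G$.

Let $\|z\|_*^2=\int_0^K(z^2+z'^2)$, so that $\|z\|_\infty\le C\|z\|_*$. In both models,
$$\Gamma^2:=\sup_{|v|=1}\sum_\mu\|X_\mu v\|_*^2\ \text{ satisfies }\ \mathbb E\Gamma^2\le C_KN,\qquad\text{and}\qquad \mathbb E\|X_\mu v\|_*^4\le C_K|v|^4.\tag{2}$$
Indeed, at each time the matrices $(x_{\mu i}(t))$ and $(x'_{\mu i}(t))$ have iid centered entries with all moments finite. Their squared operator norms therefore have mean $O(N)$ [18].

The Cameron–Martin norm is $|z|_{\mathcal H}=\inf\{\|f\|_2:z=h*f\text{ on }[0,K]\}$, and $\|z\|_\infty\le|z|_{\mathcal H}$. For arrays we take the root of the sum of squares. Gaussian concentration and isoperimetry refer to this norm. Finite-dimensional Gaussian inequalities extend to our paths by truncating their uniformly convergent series expansions.

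Let $\zeta\in\mathbb R^N$ and $\zeta_0\in\mathbb R$ be fresh standard Gaussians. Let $v$ and $\lambda$ range over sets of unit vectors in $\mathbb R^N$ and $\mathcal H^P$. For Gaussian $X$ and deterministic $\psi$, Gordon's theorem [6] states that
$$\mathbb P\Big(\inf_v\sup_\lambda\,[\langle\lambda,Xv\rangle+\zeta_0+\psi(v,\lambda)]<t\Big)\le\mathbb P\Big(\inf_v\sup_\lambda\,[\langle\lambda,G\rangle+\zeta\cdot v+\psi(v,\lambda)]<t\Big).\tag{3}$$
The infimum may include further variables of $\psi$, and the roles of $v$ and $\lambda$ may be interchanged.

**Lemma 1.** *Let $\Psi$ be continuous, and 1-Lipschitz for $|\cdot|_{\mathcal H}$. Then $\min_{|v|=1}\Psi(Xv)+\zeta_0$ stochastically dominates $\Psi(G)-|\zeta|$. Moreover, $\mathbb E\max_{|v|=s}\Psi(Xv)\le\mathbb E\Psi(sG)+s\sqrt N$.*

*Proof.* Write $\Psi(z)=\inf_{z'}\sup_{|\lambda|=1}[\Psi(z')+\langle\lambda,z-z'\rangle]$ and use (3). For the second claim, apply the first to $-\Psi(s\,\cdot)/s$ and take means. ∎

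### 2.2 The law of the maximum

Set
$$a=\sqrt{2\ln K},\qquad\delta=a^{-40},\qquad f_0=\tfrac{\ln2}{2}a,\qquad D=\sqrt{2\pi}f_0 .$$
For $|\alpha-\bar\alpha|\le1$ we have $\alpha\asymp\ln a$, and
$$\ln(e\alpha D)-\alpha\ln2=(\bar\alpha-\alpha)\ln2+o(1).\tag{4}$$

**Lemma 2.** *For every continuous $b$ there is a finite maximum $M^\circ=\max_i(G_i+b_i)$ with the following properties.*

1. *$\mathbb P(|M^\circ-\max(G+b)|>\delta)\le2\delta$.*
2. *The $G_i$ are standard Gaussian, nonnegatively correlated linear functionals of the noise. They form at most $K$ blocks of size at most $J=a^C$. Different blocks use the noise on disjoint time intervals.*
3. *The distribution function $F$ and density $f$ of $M^\circ$ satisfy $f\le aF\ln(1/F)+a^{2/3}\le a$.*
4. *If $b=0$, then all $b_i=0$, the median $u$ of $M^\circ$ satisfies $u^2=a^2+O(\ln a)$, and $f\ge(a-2)F\ln(1/F)$ on $[u-1,\infty)$.*

*Proof.* Divide $[0,K]$ into cells of length $\delta/a^2$ with left endpoints $t_i$. Let $b_i$ be the maximum of $b$ on cell $i$. Obtain $G_i$ from $G(t_i)$ by cutting $h$ off at time $a^3$ and renormalizing. By Gaussian concentration, $|G(t)-G_i|\le\delta$ throughout all cells, except with probability $Ka^Ce^{-ca^4}\le\delta$.

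Give $t_i$ the color $\lfloor t_i/a^3\rfloor$ modulo $\lceil1/\delta\rceil$. Some color contains the maximizing index with probability at most $\delta$. Delete that color, and let the remaining runs be the blocks. This proves 1 and 2, and there are at least $K/a^C$ blocks.

Let $F_j,f_j$ refer to the maximum over block $j$. Let $\phi$ and $\bar\Phi$ be the normal density and tail. As in [2, 13],
$$f_j(v)=\sum_i\phi(v-b_i)p_i(v),\qquad p_i(v)=\mathbb P(i\text{ is the maximizer in block }j\mid G_i+b_i=v).$$
Each $p_i$ is nondecreasing, because all regression coefficients on $G_i$ are at most one. Hence $1-F_j(v)\ge\sum_i\bar\Phi(v-b_i)p_i(v)$. For every $z\ge0$ we have $\phi(x)\le(z+1)\bar\Phi(x)+\phi(z)$, and so
$$f_j\le(z+1)(1-F_j)+J\phi(z).$$

Now $f=\sum_jf_j\prod_{k\ne j}F_k$. For the blocks with $F_j\ge1-a^{-1/2}$, take $z=a+1$ and use $1-F_j\le\ln(1/F_j)$. These blocks contribute at most $aF\ln(1/F)+C\sqrt a$. For the other blocks, take $z=\sqrt{2\ln J}$. If there are $k$ of them, they contribute at most $C\sqrt{\ln a}\,k(1-a^{-1/2})^{k-1}\le C\sqrt{a\ln a}$. This proves 3.

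Let $b=0$. The bounds $1-KJ\bar\Phi\le F\le(1-\bar\Phi)^{K/a^C}$ locate $u$. For $v\ge u-1$, write $1-F_j(v)=\bar\Phi(z)$. A union bound gives $z\ge a-2$. Gaussian isoperimetry then gives $f_j(v)\ge\phi(z)\ge(a-2)(1-F_j(v))$. Finally, use $f=F\sum_jf_j/F_j$ and $(1-F_j)/F_j\ge\ln(1/F_j)$. ∎

Since $F\ln(1/F)=\frac{\ln2}2+O(|F-\frac12|)$, Lemma 2 implies, for all real $r$ and $v$,
$$\mathbb P(M\le u+r)=\tfrac12+f_0r+O(a^2r^2+a^{-1/3}),\qquad\mathbb P(|M-v|\le|r|)\le2a|r|+4a\delta.\tag{5}$$

## 3 Upper bound via a lifted random dual

We allow an arbitrary background potential. It will later absorb the threshold and the largest weights. Let the $b_\mu$ be iid continuous functions, independent of $X$ and $y$, and define the violations
$$e_\mu(z)=\min\{1,(-y_\mu\max(z+b_\mu))_+\}.$$

**Theorem 1.** *Let $X$ be Gaussian, $\omega\in(0,1]$, $K\ge K_0(\omega)$ and $\alpha=\bar\alpha+\omega$. There is $\kappa=\kappa(K,\omega)>0$ such that whp, uniformly in the law of $b_\mu$,*
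$$\min_{|v|=1}\sum_\mu e_\mu(X_\mu v)^2>\kappa^2N.$$

*Proof.* **1) One pattern.** Put $Y=\max(G+b_\mu)$. Let $\bar F$ be the average over $b_\mu$ of the distribution function in Lemma 2. By concavity of $F\ln(1/F)$, part 3 of that lemma also holds for $\bar F$.

For $0<s\le\alpha^{-1/4}/a$, let $E_\pm$ be the mean of $\exp(-e_\mu(G)^2/2s^2)$ given $y_\mu=\pm1$. Put $W=\mathbb E\exp(-\min(1,Y^2)/2s^2)$, so that $W\le C\alpha^{-1/4}$. Then
$$E_++E_-=1+W,\qquad|E_+-E_-|\ge|2\bar F(0)-1|-C\alpha^{-1/4}.$$
If $|\bar F(0)-\frac12|>\alpha^{-1/10}$, this gives $4E_+E_-\le1$. Otherwise,
$$\mathbb P(|Y|\le r)\le2f_0r(1+C\alpha^{-1/10}+Car)+Ca\delta.$$
Integrating against $rs^{-2}e^{-r^2/2s^2}dr$ gives $W\le Ds(1+o(1))+Ca\delta$. In both cases, with a deterministic $A=\alpha D(1+o(1))$,
$$\tfrac\alpha2\ln(E_+E_-)\le-\alpha\ln2+As+o(1).$$

**2) All patterns.** Condition on labels in which each sign has frequency $\frac12+o_N(1)$. Let $S^2=N^{-1}\sum_\mu e_\mu(G_\mu)^2$. For $0<x\le\alpha$, apply the exponential Markov inequality with $s=x^{2/3}/A$. Since $\frac32x^{2/3}\le x+\frac12$, we get
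$$\mathbb P(AS\le x)\le\exp\big(N[x+\tfrac12-\alpha\ln2+o(1)]\big).$$
Integrate against $Ne^{-Nx}dx$, and bound the range $x>\alpha$ by $e^{-N\alpha}$. This gives
$$\mathbb Ee^{-NAS}\le\exp\big(N[\tfrac12-\alpha\ln2+o(1)]\big).$$

**3) Lifting.** Define $\tau>1$ by $\tau-1/\tau=A$. Let $\pi_N$ be the probability that the conclusion fails. Lemma 1, applied conditionally on the $b_\mu$, gives
$$\pi_N\,\mathbb P(\zeta_0\le-\tau\sqrt N)\le\mathbb P\big(|\zeta|\ge(\tau+S-\kappa)\sqrt N\big).$$
We have $\mathbb P(|\zeta|\ge x\sqrt N)\le e^{-NI(x)}$, where $I(x)=\frac{x^2-1}2-\ln x$ for $x\ge1$ and $I(x)=0$ otherwise. By convexity, $I(x)\ge I(\tau)+A(x-\tau)$. Therefore
$$N^{-1}\ln\pi_N\le1+\ln\tau-\alpha\ln2+A\kappa+o(1)=-\omega\ln2+A\kappa+o(1),$$
by (4). Take $\kappa=\omega/(2A)$. ∎

## 4 A matching lower bound

Fix $\omega\in(0,1]$, $\alpha=\bar\alpha-\omega$, and an arbitrary label vector. The inputs are Gaussian unless stated otherwise. We use the scales
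$$\varepsilon=\alpha^{-0.9}/a,\qquad\vartheta=\alpha^{-0.95}/a,\qquad\gamma=\alpha^{-1.5}/a,\qquad\delta_1=a^{-10}.$$
A unit vector $v$ *satisfies* pattern $\mu$ if $y_\mu(M_\mu(v)-u)\ge\gamma$. It is a *solution* if it satisfies all patterns. Write $\mathrm{cap}(w,r)$ for the set of unit vectors within distance $r$ of $w$.

We apply the second moment method to the caps of radius $\varepsilon$ that contain a solution. These caps are small enough that the constraints in them are nearly linear. They are also much larger than a cluster of solutions, so all clusters are counted with almost equal weight.

### 4.1 Localizing the data

Use the blocks of Lemma 2 with $b=0$. Call a block of pattern $\mu$ *active at $w$* if its maximum in the direction $w$ is at least $u-1/a$. Let $V_\mu(w)$ record the active blocks and the full $N$-dimensional noise on them.

**Lemma 3.** *(i) Let $|v-w|\le\varepsilon$ and $|\ell-u|\le1/(4a)$. Then $\{M_\mu(v)>\ell\}$ differs from a $V_\mu(w)$-measurable event with probability $O(a\delta)$.*

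*(ii) If $|w-w'|\ge\alpha/a$, the joint law of $V_\mu(w)$ and $V_\mu(w')$ is within total variation distance $\delta$ of the product law.*

*Proof.* (i) Take the event that some block active at $w$ has maximum above $\ell$ in the direction $v$. By Lemma 2, we may replace $M_\mu(v)$ by $M^\circ(v)$ at cost $O(a\delta)$.

Condition on the noise along $v$, and suppose $M^\circ(v)>\ell$. At the maximizing index, the value in the direction $w$ is $qM^\circ(v)+\sqrt{1-q^2}\,\xi$, where $q=v\cdot w$ and $\xi$ is standard normal. Its block is inactive only if $\xi\le-1/(2a\varepsilon)$. This has probability at most $e^{-\alpha^{1.8}/8}\le\delta$.

(ii) Let $q=(w\cdot w')_+$. A given block is active at $w$ with probability $p_1\le a^C/K$. It is active at both points with probability
$$p_2\le J^2e^{-(u-1/a)^2/(1+q)}.$$
For one block, the total variation distance is at most $2p_2+2p_1^2$. The blocks are independent, so the total distance is at most
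$$a^Ce^{-a^2(1-q)/4}\le a^Ce^{-\alpha^2/16}\le\delta.\qquad∎$$

Define the closed random sets
$$\mathcal C_\mu=\{v\in\mathrm{cap}(w,\varepsilon):\mathbb P(v\text{ satisfies }\mu\mid V_\mu(w))\ge1-\delta_1\}.$$
By Lemma 3(i) and Markov's inequality, every fixed $v$ in the cap obeys
$$\mathbb P(v\text{ satisfies }\mu,\ v\notin\mathcal C_\mu)\le Ca\delta/\delta_1\le\delta_1.\tag{6}$$
Let $A_w$ be the event $\bigcap_\mu\mathcal C_\mu\ne\emptyset$. Its probability $p$ does not depend on $w$.

### 4.2 Counting vertices

We count each cell by its lowest vertex, a classical device for hyperplane tessellations [17].

**Lemma 4.** $p\ge2^{-P}(e\alpha D\varepsilon)^Ne^{-o(1)N}$.

*Proof.* Put $n=N-1$. For $\Delta\in w^\perp\cong\mathbb R^n$, let $v(\Delta)=(w+\Delta)/\sqrt{1+|\Delta|^2}$. Let $\xi_\mu$ be the projection onto $w^\perp$ of the input vector at the first time when $X_\mu w$ is maximal. It is standard Gaussian and independent of $M_\mu(w)$. The linearization
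$$Y_\mu(\Delta)=M_\mu(w)+\xi_\mu\cdot\Delta$$
is at most $M_\mu(w+\Delta)$. We claim that, for fixed $|\Delta|\le\varepsilon$,
$$\mathbb P\big(y_\mu(Y_\mu(\Delta)-u)\ge2\gamma,\ v(\Delta)\notin\mathcal C_\mu\big)\le C\alpha^{-1.8}.\tag{7}$$
By (6), it suffices to bound the probability that the first condition holds while $v(\Delta)$ does not satisfy $\mu$. For $y_\mu=+1$ this is impossible, since $u\varepsilon^2\ll\gamma$. For $y_\mu=-1$ the probability is at most
$$\mathbb P(Y_\mu(\Delta)\le u-\gamma)-\mathbb P(M_\mu(w+\Delta)\le u-\gamma).$$
By (5), both terms equal $\frac12-f_0\gamma+O(a^2\varepsilon^2)$. This proves (7).

Let the $\gamma_\mu$ be independent and uniform on $[2\gamma,3\gamma]$. Consider the polyhedron
$$Q=\{\Delta:y_\mu(Y_\mu(\Delta)-u)\ge\gamma_\mu\text{ for all }\mu\}.$$
For a set $B$ of $n$ patterns, let $\Delta_B$ be the point where their constraints are tight. Fix a nonzero $d\in\mathbb R^n$. Call $B$ *optimal* if $\Delta_B\in Q$ and $d$ lies in the open cone spanned by $(y_\mu\xi_\mu)_{\mu\in B}$.

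If $B$ is optimal, $\Delta_B$ is the unique minimizer of $d\cdot\Delta$ on $Q$. Almost surely no $n+1$ constraints are tight at one point, so at most one $B$ is optimal. Hence
$$p\ge\sum_B\mathbb P\big(B\text{ optimal},\ |\Delta_B|\le\varepsilon,\ v(\Delta_B)\in\textstyle\bigcap_\mu\mathcal C_\mu\big).$$

Change variables from $(\gamma_\mu)_{\mu\in B}$ to $\Delta_B$. The Jacobian is $|\det\Xi|$, where $\Xi$ has rows $\xi_\mu$, $\mu\in B$. Each summand becomes
$$\int_{|\Delta|\le\varepsilon}\mathbb E\Big[|\det\Xi|\,\mathbf 1_{d\in\text{cone}}\prod_{\mu\in B}\varrho_\mu\Big]\prod_{\mu\notin B}\mathbb P\big(y_\mu(Y_\mu-u)\ge\gamma_\mu,\ v(\Delta)\in\mathcal C_\mu\big)\,d\Delta,$$
where
$$\varrho_\mu=\gamma^{-1}\,\mathbb P\big(y_\mu(Y_\mu-u)\in[2\gamma,3\gamma],\ v(\Delta)\in\mathcal C_\mu\ \big|\ \xi_\mu\big).$$
By (5) and (7), each factor with $\mu\notin B$ is at least $\frac12-C\alpha^{-1.5}$. Their product is at least $2^{-(P-n)}e^{-o(1)N}$.

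The event in $\varrho_\mu$ involves only the noise in the plane of $w$ and $\Delta$. So $\varrho_\mu$ depends only on $y_\mu$ and $z_\mu=\xi_\mu\cdot\Delta/|\Delta|$. By (5) and (7),
$$\mathbb E|\varrho_\mu-f_0|\le C\alpha^{-1.8}/\gamma\le Cf_0\alpha^{-0.3}.$$
Replace $\varrho_\mu$ by its minimum $\varrho(z_\mu)$ over both labels and both signs of $z_\mu$. The same estimate holds for $\varrho$.

Flipping the signs of rows now preserves the law of $\Xi$ and the value of $|\det\Xi|\prod\varrho(z_\mu)$. Exactly one of the $2^n$ flips puts $d$ in the cone, so the indicator can be replaced by $2^{-n}$.

Given the column $z=(z_\mu)$, the mean of $|\det\Xi|$ is $|z|$ times the mean absolute determinant of a Gaussian matrix of order $n-1$. The latter is $(n/e)^{n/2}e^{O(\ln n)}$. Bounding $|z|$ below by the modulus of one coordinate gives $\mathbb E|z|\prod\varrho(z_\mu)\ge f_0^ne^{-o(1)N}$.

Finally, the ball has volume $(2\pi e/n)^{n/2}\varepsilon^ne^{O(\ln n)}$, and $\binom Pn=(e\alpha)^Ne^{-o(1)N}$. Multiplying these factors proves the lemma. ∎

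### 4.3 Excluding intermediate distances

**Lemma 5.** *The probability that $\mathrm{cap}(w,2\alpha/a)$ contains two solutions at distance at least $\vartheta$ is at most $2^{-P}e^{-N}$.*

*Proof.* First fix unit vectors $v_0,v_0'$ with $\vartheta/2\le|v_0-v_0'|\le1$. We show that
$$\mathbb P(M_\mu(v_0)\le u<M_\mu(v_0'))\ge ca\vartheta.$$
The probability that both maxima exceed $u$ is a power series in $q=v_0\cdot v_0'$ with nonnegative coefficients. It is therefore enough to treat the distance $\vartheta/2$. We have $M_\mu(v_0')\ge qM_\mu(v_0)+\sqrt{1-q^2}\,\xi$, with an independent standard normal $\xi$. The event $\{u-\vartheta<M_\mu(v_0)\le u,\ \xi\ge6\}$ gives the claim, by (5). Consequently,
$$\mathbb P\big(y_\mu(M_\mu-u)\ge-\alpha^{-3}/a\text{ at both }v_0\text{ and }v_0'\big)\le\tfrac12-ca\vartheta.\tag{8}$$

Next let $s=\alpha^{-10}/a$, and take an $s/2$-net of the cap with at most $\alpha^{CN}$ points. Every solution in the cap is a positive multiple of some $v_0+\Delta$, where $v_0$ is in the net, $\Delta\perp v_0$ and $|\Delta|\le s$. It obeys $y_\mu(M_\mu(v_0+\Delta)-u)\ge0$ for all $\mu$.

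Call $\mu$ *regular* at $v_0$ if
$$\mathbb E_G\big(\max(X_\mu v_0+sG)-M_\mu(v_0)\big)_+\le\alpha^3s.$$
The difference inside the parentheses has mean $(\sqrt{1+s^2}-1)\mathbb EM\le s$. It is also at least $s$ times a standard normal. The left side thus has mean at most $2s$, and $\mu$ is irregular with probability at most $2\alpha^{-3}$.

Given $Xv_0$, consider the convex function
$$\Theta(\Delta)=\sum_{\mu\text{ regular}}\big(M_\mu(v_0+\Delta)-M_\mu(v_0)\big)_+ .$$
By Lemma 1, its maximum over $|\Delta|\le s$ has mean at most $P\alpha^3s+s\sqrt{PN}$. This maximum is $s\sqrt P$-Lipschitz in the noise. It is therefore at most $2P\alpha^3s$ at all net points, except with probability $\alpha^{CN}e^{-P\alpha^6/8}$.

By convexity of $M_\mu$, the absolute changes of the regular $M_\mu$ sum to at most $\Theta(\Delta)+\Theta(-\Delta)$. So at most $4P\alpha^{-4}$ of them exceed $\alpha^{-3}/a$.

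Two solutions as in the lemma thus give a pair of net points with the following property. All but $8P\alpha^{-4}$ patterns are irregular at one of the points or realize the event in (8). These events are independent over $\mu$, and each has probability at most $\frac12-ca\vartheta/2$. For one pair the probability is at most $2^{-P}\exp(-c\alpha^{0.05}N)$. A union bound over the $\alpha^{CN}$ pairs finishes the proof. ∎

### 4.4 Second moment and repair

**Lemma 6.** *A solution exists with probability at least $\exp(-a^{-9}N)$.*

*Proof.* Let $A_w^*$ be the event that $A_w$ holds, $\mathrm{cap}(w,\varepsilon)$ contains a solution, and the event of Lemma 5 fails.

On $A_w$, choose $v\in\bigcap\mathcal C_\mu$ as a function of the $V_\mu(w)$. Conditionally on them, $v$ is a solution with probability at least $(1-\delta_1)^P$. Lemma 4 gives $p\ge2^{-P}$, so Lemma 5 yields
$$\mathbb P(A_w^*)\ge\tfrac12p(1-\delta_1)^P.$$

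Let $Z$ be the normalized surface measure of $\{w:A_w^*\text{ holds}\}$. We split $\mathbb EZ^2$ into far and near pairs.

*Far pairs: $|w-w'|\ge\alpha/a$.* For a fixed set $S$ of patterns, let $p_S=\mathbb P(\bigcap_{\mu\notin S}\mathcal C_\mu\ne\emptyset)$. By (5) and (6), a fixed point of the cap lies in $\mathcal C_\mu$ with probability at least $1/3$. Hence $p_S\le3^{|S|}p$.

By Lemma 3(ii), the law of $(V_\mu(w),V_\mu(w'))$ is at most the product law plus a measure of mass $\delta$. Expand the product over $\mu$, and drop the constraints of the patterns that use the second term. This gives
$$\mathbb P(A_w\cap A_{w'})\le\sum_S\delta^{|S|}p_S^2\le p^2(1+9\delta)^P.$$

*Near pairs: $|w-w'|<\alpha/a$.* Suppose $A_w^*$ holds, and let $v\in\mathrm{cap}(w,\varepsilon)$ be a solution. If $A_{w'}^*$ also holds, the solution in the cap of $w'$ is within $\vartheta$ of $v$. So $w'$ lies in $\mathrm{cap}(v,\varepsilon+\vartheta)$, which has measure at most $(\varepsilon+\vartheta)^{N-1}$. This is at most $p$, because $\vartheta=o(\varepsilon)$ and Lemma 4 with (4) gives $p\ge(2^{\omega-o(1)}\varepsilon)^N$.

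Thus $\mathbb EZ^2\le2p^2(1+9\delta)^P$. The lemma follows from $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

We amplify this probability by concentration, in the spirit of [4]. This requires a way to repair a slightly damaged solution.

Let $\lambda=(\lambda_\mu)$ be an array of nonnegative measures on $[0,K]$, with masses $|\lambda_\mu|$ and total mass $|\lambda|$. Put
$$[\lambda,z]=\sum_\mu y_\mu\int z_\mu\,d\lambda_\mu,\qquad\sigma(\lambda)^2=\sum_\mu\iint R(t-t')\,d\lambda_\mu d\lambda_\mu .$$
Then $[\lambda,z]\le\sigma(\lambda)|z|_{\mathcal H}$. Since $R\ge0$ everywhere and $R\ge c$ on $[-1,1]$, we also have $\sum_\mu|\lambda_\mu|^2\le CK\sigma(\lambda)^2$.

**Lemma 7.** *Take $\rho=a^{-3}$ for Gaussian inputs, or a small enough $\rho(K,\nu)>0$ for Poisson inputs. Whp the following holds for every continuous array $z$ such that $[\lambda,z]\le\rho\sqrt N\sigma(\lambda)$ for all $\lambda$. There is $\Delta$ with $|\Delta|\le1$, $\sum_i\Delta_i=0$, and*
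$$y_\mu(X_\mu\Delta-z_\mu)(t)\ge-\gamma/4\qquad\text{for all }\mu,t.$$

*Proof.* Form the $m=\lfloor N/2\rfloor$ symmetric columns $\tilde x_i=(x_{\cdot,2i-1}-x_{\cdot,2i})/\sqrt2$. Put
$$T(\lambda)=\Big(\sum_i[\lambda,\tilde x_i]^2\Big)^{1/2},\qquad g=m^{-1/2}\sum_i\tilde x_i.$$
By the Paley–Zygmund inequality, $\mathbb P(|[\lambda,\tilde x_1]|\ge\sigma(\lambda)/2)\ge\kappa$. Here $\kappa>0$ is absolute for Gaussian inputs. For Poisson inputs it depends on $K$ and $\nu$, because $\mathbb E[\lambda,\tilde x_1]^4\le C_K(\sum_\mu|\lambda_\mu|^2)^2$.

We use Mendelson's small ball inequality [22, Proposition 5.1]. On any set where $\sigma=1$, it states that
$$\inf T\ge\kappa\sqrt m/4-2\,\mathbb E\sup[\lambda,g]-t/4\quad\text{with probability at least }1-e^{-t^2/2}.$$

Choose $\Lambda\ge1$ with $\alpha K\,\mathbb E(\|g_\mu\|_\infty-\Lambda)_+^2\le c\kappa^2$. This is possible by (2), and $\Lambda=Ca$ works for Gaussian inputs. On the set $\{\sigma=1,\ |\lambda|\le c\kappa\sqrt m/\Lambda\}$,
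$$[\lambda,g]\le c\kappa\sqrt m+C\sqrt K\Big(\sum_\mu(\|g_\mu\|_\infty-\Lambda)_+^2\Big)^{1/2}.$$
For small $c$, the right side has mean at most $\kappa\sqrt m/32$. So whp $T\ge\kappa\sqrt m/8$ on this set. By homogeneity,
$$c\kappa\sqrt N\sigma(\lambda)\le T(\lambda)+\Lambda|\lambda|\qquad\text{for all }\lambda.$$
Our choices of $\rho$ are at most $c\kappa\gamma/(4\Lambda)$. Hence $[\lambda,z]\le T(\lambda)+\gamma|\lambda|/4$.

Finally, $T(\lambda)$ is the maximum of $[\lambda,\sum_i\beta_i\tilde x_i]$ over $|\beta|\le1$. The minimax theorem gives one $\beta$ that works for all $\lambda$ of total mass one. Take $\Delta_{2i-1}=-\Delta_{2i}=\beta_i/\sqrt2$. ∎

**Theorem 2.** *Let the inputs be Gaussian, $K\ge K_0(\omega)$ and $\alpha=\bar\alpha-\omega$. Whp there is $w$ with $|w|\le2$ and $y_\mu(M_\mu(w)-u)\ge\gamma/2$ for all $\mu$.*

*Proof.* By Lemma 6 and Gaussian isoperimetry, whp there is $H$ with $|H|_{\mathcal H}\le2a^{-4.5}\sqrt N$ such that the instance $X+H$ has a solution $v$. Apply Lemma 7 with $z=Hv$, and put $w=v+\Delta$. ∎

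## 5 Poisson spike trains

The next lemma uses the polynomial approximation idea of [11].

**Lemma 8.** *Let $\mathcal W\subset\{w:|w|\le2,\ \|w\|_\infty\le N^{-1/8}\}$. Let the $e_\mu\ge0$ be 1-Lipschitz on $C[0,K]$, with $e_\mu(0)\le C_K$. The two input models give values of*
$$N^{-1}\,\mathbb E\inf_{w\in\mathcal W}\sum_\mu e_\mu(X_\mu w)^2$$
*that differ by $o_N(1)$, uniformly in $\mathcal W$ and the $e_\mu$.*

*Proof.* By (2), replacing $\mathcal W$ by an $\iota$-net costs at most $C_K\iota$. Replacing the minimum by a soft minimum at inverse temperature $\beta$ then costs at most $\ln(5/\iota)/\beta$.

Exchange the patterns one at a time. Let $\langle\cdot\rangle$ be the Gibbs average defined by the other patterns. Pattern $\mu$ contributes
$$-\beta^{-1}\ln\big\langle\exp(-\beta e_\mu(X_\mu w)^2)\big\rangle$$
to the soft minimum. By Jensen's inequality this lies between $0$ and $\langle e_\mu^2\rangle$, so it is bounded in $L^2$. We may therefore truncate the logarithm and approximate it uniformly on $[0,1]$ by a polynomial.

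It remains to compare $\mathbb E\prod_{j\le k}\exp(-\beta e_\mu(X_\mu w^j)^2)$ for fixed $k$ and $w^1,\dots,w^k\in\mathcal W$. This is the mean of a bounded Lipschitz function of $k$ paths. By (2), the paths are uniformly approximated by their interpolations on a fixed grid. Lindeberg's theorem applies on the grid, since the covariances agree and $\|w^j\|_\infty\to0$. Let $N\to\infty$, then $\beta\to\infty$, then $\iota\to0$. ∎

**Theorem 3.** *For Poisson and for Gaussian inputs, $\alpha_\pm(K)=\bar\alpha(K)+o(1)$ as $K\to\infty$.*

*Proof.* **1) Lower bound.** Let $\alpha=\bar\alpha-\omega$. The Gaussian case follows by rescaling the vector in Theorem 2.

For Poisson inputs, put $e_\mu(z)=(\gamma/2-y_\mu(\max z-u))_+$ and
$$\mathcal W=\Big\{|w|\le2,\ \|w\|_\infty\le N^{-1/8},\ \sum_iw_i\ge0\Big\}.$$
In the Gaussian model, $\min_{\mathcal W}(\sum_\mu e_\mu^2)^{1/2}$ vanishes with probability at least $1/3$, by Theorem 2 and rotational invariance. It is 2-Lipschitz in the noise, so its second moment is bounded.

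By Lemma 8, the Poisson model whp has $w\in\mathcal W$ with $\sum_\mu e_\mu(X_\mu w)^2=o_N(1)N$. The constant functions $z_\mu=y_\mu e_\mu(X_\mu w)$ then meet the hypothesis of Lemma 7. The resulting vector $w+\Delta$ has margin $\gamma/4$ on every pattern.

Its coordinate sum is nonnegative. The corresponding threshold for the uncentered inputs is therefore positive, and can be scaled to $1$.

**2) Upper bound.** Let $\alpha=\bar\alpha+\omega$. We treat both models together, with centered inputs and any real threshold $\theta$. We split off the large weights by a critical index argument, as in [19].

Normalize $\|w\|_\infty=1$, and order the coordinates by decreasing modulus. Let $\sigma_k$ be the norm of the coordinates after the $k$-th. Take the least $k\ge1$ for which one of the following holds:

- (a) $\sigma_k>1/N$ and $|w_{k+1}|\le N^{-1/8}\sigma_k$;
- (b) $\sigma_k\le1/N$.

Each earlier step multiplies $\sigma_k^2$ by at most $1-N^{-1/4}$, so $k=O(N^{1/4}\ln N)$. Call the first $k$ coordinates the *head* and the rest the *tail*. In case (a), divide $w$ and $\theta$ by $\sigma_k$.

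Whp all $\|x_{\mu i}\|_\infty\le N$ and both labels occur. Storage then forces $w\neq0$ and $|\theta|\le N^4$. Round the head and $\theta$ to multiples of $N^{-3}$, which changes each margin by at most $1/N$. There are $\exp(O(N^{1/4}\ln^2N))$ choices of head positions and rounded values. Fix one, and let $b_\mu$ be the head's potential minus $\theta$. It suffices to show that storage with this choice has exponentially small probability.

In case (a), the tail is a unit vector $v$ with $\|v\|_\infty\le N^{-1/8}$. With the violations of Section 3, storage gives $\sum_\mu e_\mu(X_\mu v)^2\le P/N^2$. The $b_\mu$ are independent of the tail inputs. By Theorem 1 and Lemma 8, the minimum of this sum over all such $v$ has mean at least $\kappa^2N/2$. One pattern changes the minimum by at most $1$, so the bounded differences inequality gives the claim.

In case (b), the tail changes each potential by at most $C\Gamma/N$. This is $o_N(1)$ on a single event that holds whp. Storage then requires $y_\mu\max b_\mu\ge-1/3$ for every $\mu$.

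The head contains a weight $\pm1$. For a suitable constant $\ell$, its input has positive probability of staying below $\ell$ on $[0,K]$, and positive probability of staying above $\ell+1$. Given the other inputs, at least one of these events forces $|\max b_\mu|>1/3$. The label is an independent fair sign. Each pattern therefore fails independently, with probability bounded below in terms of $K$ and $\nu$. ∎

## 6 Algorithmic implications

In this section the inputs are Gaussian and $\alpha$ is arbitrary. We use two classical facts [10, Chapters 7 and 8]. Rice's formula gives
$$\mathbb P\big(\max_{[0,T]}G>v\big)\le CTe^{-v^2/2}\qquad(T\ge1,\ v\ge0).\tag{9}$$
Also, $a(M-a)$ converges in law to a shifted Gumbel variable as $K\to\infty$.

### 6.1 A convex program

Let $t_\mu$ be the first time at which the input $x_{\mu1}$ is maximal, and put $s=1/a$. Consider the program
$$\begin{aligned}\text{find } w\quad\text{subject to}\quad&w_1=1,\qquad|(w_2,\dots,w_N)|\le s,\\&X_\mu w(t_\mu)\ge a+1/a\quad\text{if }y_\mu=+1,\\&X_\mu w\le a\text{ on }[0,K]\quad\text{if }y_\mu=-1.\end{aligned}\tag{10}$$
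A feasible point, divided by $a+1/(2a)$, solves (1). By (2), whp this remains true if the last constraint is imposed only on a grid of mesh $N^{-2}$. The result is a second order cone program of polynomial size.

**Theorem 4.** *There is $c>0$ such that (10) is feasible whp, for all large $K$ and all $\alpha\le c$.*

*Proof.* Condition on the first column of $X$, and let $X'$ consist of the other columns. Let $z_\mu$ be the level required in (10) minus $x_{\mu1}$.

If (10) is infeasible, the minimax theorem gives a nonnegative $\lambda$ with $\sigma(\lambda)=1$ and $\max_{|v|=1}[\lambda,sX'v-z]<0$. Here $\lambda_\mu$ is supported at $t_\mu$ whenever $y_\mu=+1$. By (3) with the roles interchanged, this has probability at most
$$2\,\mathbb P\Big(s|\zeta|+\inf_\lambda[\lambda,sG-z]<0\Big),\qquad\zeta\in\mathbb R^{N-1}.$$
If the paths $x_{\mu1}+sG_\mu+H_\mu$ meet the pattern constraints, the infimum is at least $-|H|_{\mathcal H}$. By the law of large numbers, it is enough to construct such $H_\mu$, separately for each pattern, with $\mathbb E|H_\mu|^2_{\mathcal H}\le C/a^2$.

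For $y_\mu=+1$, take
$$H_\mu=\big(a+1/a-x_{\mu1}(t_\mu)-sG_\mu(t_\mu)\big)_+\,R(\cdot-t_\mu).$$
The distribution function of $M$ is log-concave, since $M$ is a convex function of the noise. Together with the Gumbel limit, this gives $\mathbb P(M\le a-x/a)\le e^{-cx}$ for $x\ge1$. The required bound follows.

For $y_\mu=-1$, split $[0,K]$ into unit intervals $I$ with left endpoints $t_I$. Let $m_I=(\max_I(x_{\mu1}+sG_\mu)-a)_+$, and take $H_\mu=-C\sum_Im_IR(\cdot-t_I)$. Since $R$ decays exponentially, $|H_\mu|_{\mathcal H}^2\le C\sum_Im_I^2$. By (9), the mean of this sum is at most
$$CK\int_0^\infty x\,e^{-(a+x)^2/(2+2s^2)}dx\le C/a^2.\qquad∎$$

### 6.2 Lipschitz algorithms

An algorithm $w=\mathcal A(X)$ is *$L$-Lipschitz* if
$$|\mathcal A(X)|\le L,\qquad|\mathcal A(X+H)-\mathcal A(X)|\le L|H|_{\mathcal H}/\sqrt N.$$
It may depend arbitrarily on the labels and on an independent seed. The constant $L$ may depend on $K$ and $\alpha$, but not on $N$. This class is the standard model for smooth gradient and message passing methods run for a number of steps independent of $N$ [8, 9].

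**Theorem 5.** *For every $\epsilon>0$ there are $\alpha_0$ and $K_0$ with the following property. If $\alpha\ge\alpha_0$, $K\ge K_0$ and $L<\infty$, then every $L$-Lipschitz algorithm whp classifies at most $(\frac12+\epsilon)P$ of its training patterns correctly.*

Fix the seed and an asymptotically balanced sequence of labels. It suffices to prove the theorem along a subsequence of any given subsequence, so we pass to subsequences freely.

If $\mathbb E|w|^2\to0$, then by (2) a vanishing fraction of the patterns fire, and we are done. Otherwise rescale so that $\mathbb E|w|^2=1$. The threshold then converges to some $\theta$.

Realize $X$ as the endpoint of a Brownian motion $(X^{(\tau)})_{0\le\tau\le1}$, and put $v(\tau)=\mathbb E[w\mid X^{(\tau)}]$. The next lemma shows that each increment of $v$ acts on a typical pattern as fresh noise plus a small shift. Its proof adapts the uniform concentration argument of [8].

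**Lemma 9.** *Let $\tau\le\tau'$, $v=v(\tau)$ and $d=v(\tau')-v(\tau)$, with $\mathbb E|d|^2\to s^2$. Choose $\mu$ uniformly. Every limit law of $(y_\mu,X_\mu v,X_\mu d)$ is the law of a triple $(y,g,sG+H)$, where $G$ is independent of $(y,g)$ and $\mathbb E|H|_{\mathcal H}\le s/\sqrt\alpha$.*

*Proof.* The laws are tight by (2), and we may assume $s>0$. Let $f(y,g,z)$ be bounded, Lipschitz for the supremum norms, and 1-Lipschitz in $z$ for $|\cdot|_{\mathcal H}$. Put
$$\Psi(X,v,d)=\frac1P\sum_\mu\big[f(y_\mu,X_\mu v,X_\mu d)-\mathbb E_Gf(y_\mu,X_\mu v,sG)\big].$$
We first show that $\limsup\mathbb E\Psi(X,v,d)\le s/\sqrt\alpha$.

Continue the Brownian motion from time $\tau$ in $k$ independent ways. This gives instances $X^1,\dots,X^k$ and increments $d^1,\dots,d^k$. The inner products among $v,d^1,\dots,d^k$ are $O(N^{-1/2})$-Lipschitz in the noise, so they concentrate at their means. Thus these vectors are orthogonal and $|d^i|=s$, up to errors $o_N(1)$.

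Correct these errors. Then rotate all the vectors so that $v$ moves to a point $\hat v$ of a fixed $\iota$-net of the sphere of its limiting radius. If that radius is zero, take $\hat v=0$. By (2), this changes the mean of $\Psi$ by $O(\iota)+o_N(1)$, with a constant independent of $k$.

For fixed $\hat v$, condition on all the $X^i\hat v$. Let $T$ be the supremum of $k^{-1}\sum_i\Psi(X^i,\hat v,d^i)$ over orthogonal vectors $d^i\perp\hat v$ of norm $s$. Lemma 1, applied to each term, gives $\mathbb ET\le s\sqrt{N/P}$.

Write $X^i=\sqrt\tau Z^0+\sqrt{1-\tau}Z^i$, with independent copies $Z^0,\dots,Z^k$ of $X$. Shifting each $Z^i$ by $H^i$ changes $T$ by at most
$$\sup_{d^1,\dots,d^k}\frac1{k\sqrt P}\sum_i\big(|H^0d^i|_{\mathcal H}+|H^id^i|_{\mathcal H}\big)\le\frac{\sqrt2\,s}{\sqrt{kP}}\Big(\sum_{i=0}^k|H^i|^2_{\mathcal H}\Big)^{1/2}.$$
Orthogonality is used here for the terms with $H^0$. Hence $T\le s\sqrt{N/P}+\iota$, except with probability $e^{-kP\iota^2/4s^2}$. For large $k$ this survives a union bound over the net. Each $(X^i,v,d^i)$ has the law of $(X,v,d)$, so letting $\iota\to0$ proves the claimed inequality.

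Now apply Kantorovich duality. Take the cost equal to $|z-z'|_{\mathcal H}$ when $(y,g)=(y',g')$, and infinite otherwise. It is an increasing limit of bounded continuous pseudometrics whose 1-Lipschitz functions are admissible choices of $f$. A weak limit of the corresponding optimal couplings has the required form. ∎

*Proof of Theorem 5.* **1) Decomposing the potential.** Fix a small $\eta>0$ and a large integer $j_0$. For $j\ge j_0$, put $r_j=2^j/a$, and let $\tau_j$ be the first $\tau\ge0$ with $\mathbb E|v(\tau)|^2\ge1-r_j^2$. Set $\tau_{j_0-1}=1$.

The function $\mathbb E|v(\tau)|^2$ is continuous and nondecreasing. So either $\tau_j=0$, or the variance remaining after $\tau_j$ is exactly $r_j^2<1$.

The vector $v(0)$ is deterministic, so its potential is Gaussian and independent of the label. Apply Lemma 9 to each increment $v(\tau_j)-v(\tau_{j+1})$, and glue the couplings into a Markov chain. The limit law of $(y_\mu,X_\mu w)$ is then that of
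$$\Big(y,\ G+\sum_{j\ge j_0-1}H_j\Big),\qquad\mathbb E|H_j|_{\mathcal H}\le\frac{2^{j+1}}{a\sqrt\alpha},$$
where the sum is finite and $G$ is independent of $y$. Moreover, for each $j\ge j_0$, either $H_j=0$ or
$$G=\sqrt{1-r_j^2}\,G'_j+r_jG''_j,$$
where $G'_j$ and $G''_j$ are copies of $G$, and $G_j''$ is independent of $(G_j',H_j)$.

**2) Early shifts miss the maximum.** Choose $\alpha_0$ large in terms of $j_0$ and $\eta$. By Markov's inequality, with probability at least $1-\eta$,
$$a|H_{j_0-1}|_{\mathcal H}\le\eta\qquad\text{and}\qquad a|H_j|_{\mathcal H}\le2^{3j/2}\quad(j\ge j_0).$$

For $j\ge j_0$, call a unit interval *$j$-bad* if $a|H_j|>2^{-j}$ somewhere on it. The Sobolev and Young inequalities give $\sum_I\sup_IH_j^2\le C|H_j|_{\mathcal H}^2$. There are therefore at most $C2^{5j}$ intervals that are $j$-bad, and they are independent of $G_j''$. By (9), except with probability $Ce^{-4^j/8}+C2^{5j}e^{-2^j/2}$,
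$$\max G_j'\le a+\frac{4^j}{8a},\qquad G_j''\le2^{j/2}\ \text{ on all $j$-bad intervals}.$$
For large $j_0$, these failure probabilities sum to at most $\eta$. Since $ar_j^2/2=4^j/(2a)$, we obtain $G\le a-4^j/(4a)$ on every $j$-bad interval.

Consider a bad interval, and let $j$ be the largest level at which it is bad. The total shift there is at most
$$\frac1a\Big(2+\sum_{i\le j}2^{3i/2}\Big)\le\frac{4^j}{8a}.$$
So both $G$ and $G+\sum H_j$ are at most $a-4^{j_0}/(8a)$ on all bad intervals. Elsewhere they differ by at most $(\eta+2^{1-j_0})/a\le2\eta/a$.

By the Gumbel limit, $\max G>a-(4^{j_0}/8-2)/a$ with probability at least $1-\eta$, once $j_0$ and $K$ are large. Both maxima are then attained outside the bad intervals. Altogether,
$$\mathbb P\Big(\big|\max(G+\textstyle\sum_jH_j)-\max G\big|>2\eta/a\Big)\le3\eta.$$

**3) Accuracy.** Let $\varphi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[0,\infty)$ and to $0$ below $-\eta/a$. The training accuracy is at most $P^{-1}\sum_\mu\varphi(y_\mu(M_\mu(w)-\theta))+o_N(1)$. By step 2 and (5), the limiting mean of this average is at most
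$$\mathbb P\big(y(M-\theta)\ge-3\eta/a\big)+3\eta\le\tfrac12+C\eta,$$
because $y$ is a fair sign independent of $M$.

The gradient of the average with respect to the noise has norm $O(P^{-1/2}(1+\Gamma/\sqrt N))$. By (2) and the Gaussian Poincaré inequality, its variance tends to zero. Choose $\eta$ with $C\eta<\epsilon$. None of $j_0$, $\alpha_0$ and $K_0$ depends on $L$. ∎

## 7 Conclusion

We determined the capacity of the tempotron up to a vanishing additive error. The heuristic count of [15] gives the correct leading term. A second divergent term and the constant $\log_2(e\sqrt\pi/2)$ complete it. For Gaussian inputs, a constant number of patterns per synapse can be learned by convex programming, while Lipschitz algorithms cannot exceed a larger constant. Thus, for any fixed $\alpha\ge\alpha_0$ and all large $K$, perfect solutions exist and these algorithms stay near chance on their own training data.

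Several questions remain open. We have not shown that $\alpha_-(K)=\alpha_+(K)$ at each fixed $K$, and our error terms decay slowly. Theorem 5 does not cover all polynomial time algorithms, nor the online rule of [7] run for an unrestricted time. It would also be interesting to identify the exact constant at which Lipschitz learning stops.

## References

1. E. Barkai, D. Hansel, I. Kanter. Statistical mechanics of a multilayered neural network. *Phys. Rev. Lett.* 65, 1990.
2. V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Relat. Fields* 162, 2015.
3. T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14, 1965.
4. A. Frieze. On the independence number of random graphs. *Discrete Math.* 81, 1990.
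5. E. Gardner. The space of interactions in neural network models. *J. Phys. A* 21, 1988.
6. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
7. R. Gütig, H. Sompolinsky. The tempotron: a neuron that learns spike timing-based decisions. *Nature Neurosci.* 9, 2006.
8. B. Huang, M. Sellke. Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172.
9. B. Huang, M. Sellke, N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.
10. M. Leadbetter, G. Lindgren, H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.
11. A. Montanari, B. Saeed. Universality of empirical risk minimization. *COLT*, 2022.
12. A. Montanari, Y. Zhong, K. Zhou. Tractability from overparametrization: the example of the negative perceptron. *Probab. Theory Relat. Fields* 188, 2024.
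13. F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
14. OpenAI. The free energy of the spherical random perceptron. Preprint, September 2026.
15. R. Rubin, R. Monasson, H. Sompolinsky. Theory of spike timing based neural classifiers. *Phys. Rev. Lett.* 105, 2010. arXiv:1010.5496.
16. S. Sabato, N. Tishby. Multi-instance learning with any hypothesis class. *J. Mach. Learn. Res.* 13, 2012.
17. R. Schneider, W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.
18. Y. Seginer. The expected norm of random matrices. *Combin. Probab. Comput.* 9, 2000.
19. R. Servedio. Every linear threshold function has a low-weight approximator. *Comput. Complexity* 16, 2007.
20. M. Stojnic. Negative spherical perceptron. arXiv:1306.3980.
21. M. Stojnic. Phase retrieval with rank $d$ measurements – descending algorithms phase transitions. arXiv:2506.18282.
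22. J. Tropp. Convex recovery of a structured signal from independent random linear measurements. *Sampling Theory, a Renaissance*, 2015.
23. X. Xie. The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492.
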